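# The Limit of Inner-Product Distortion for Linear Separability under Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

McVay, Liu and Narayanan proved that a distribution with margin $\gamma$ stays linearly separable under any matrix that changes all inner products on its support by less than $\gamma^2$. We determine the largest tolerable distortion of every separable distribution to within a factor of two. It lies between $\kappa$ and $2\kappa$ for an explicit geometric quantity $\kappa$, and neither constant can be improved. Outside one degenerate case $\kappa$ is strictly larger than $\gamma^2$, and it can remain constant as $\gamma\to0$. We also give two-sided bounds on the worst margin at every level of distortion, and extend the results to average distortion and to nonlinear maps. Finally, we allow a fraction $\varepsilon$ of the inner products to be changed arbitrarily and the others by at most $\eta<\gamma^2$. For data of radius $R$, a linear classifier with error at most $2\sqrt{\varepsilon(R^2-\eta)/(\gamma^2-\eta)}$ then survives, and this rate is optimal.

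## 1 Introduction

In compressed learning, a classifier is trained on a low-dimensional image of the data, and the original features are never reconstructed. The idea goes back to explanations of large-margin learning by random projection [1, 3] and to learning from compressed sensing measurements [8]. It is useful when features are expensive to store or transmit. In such settings the learner often does not choose the compression map and knows only a bound on how much it distorts the data. One then needs to know how much distortion linear separability can withstand.

McVay, Liu and Narayanan [13] gave a sufficient condition: if a distribution has margin $\gamma$, every matrix whose inner-product distortion on the support is below $\gamma^2$ preserves its separability. No better bound in terms of $\gamma$ alone is possible, as the two points $\pm\gamma$ and the zero matrix show. This leaves two questions. What is the actual limit for a given distribution? And what survives if inner products are preserved only on average, or only for most pairs? We answer both, up to small absolute constants.

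The closest work besides [13] is the theory of learning with similarity functions. Balcan, Blum and Srebro [2] measure the margin against the $\ell_1$ norm of the coefficients on landmark examples, and show that a kernel margin $\gamma$ gives an $\ell_1$ margin of order $\gamma^2$; see also [15]. It is implicit in their framework that any distortion below the $\ell_1$ margin is harmless. Other work analyses random matrices through the convex hulls of the classes [4, 5], or interprets the margin as the smallest displacement of the data that destroys separability [11].

Our results differ from these in two ways. First, they come with a converse for *each* distribution. They show that the $\ell_1$ margin is the right answer for nonlinear maps, and that linear maps can tolerate arbitrarily more. Second, we obtain the optimal error rate when there is no control at all on some of the inner products.

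Section 2 states the main results. Sections 3 and 4 apply them to restricted isometries and to hard support vector machines (SVM). Section 5 contains the main proofs, and the appendix treats the examples and the computational hardness of the limit.

## 2 Problem setup and main results

Let $\mu$ be the distribution of $(\mathsf x,\mathsf y)\in\mathbb R^n\times\{\pm1\}$, where both labels have positive probability. Let $\mathcal X^\pm$ be the supports of the two classes, and let $\mathcal X=\mathcal X^+\cup\mathcal X^-$. For a continuous map $f:\mathcal X\to\mathbb R^m$, the *margin* $\gamma(f)$ is the supremum of $1/\|w\|$ over all $(w,b)$ such that
$$\mathsf y(\langle w,f(\mathsf x)\rangle+b)\ge1\quad\text{almost surely}.$$
We set $\gamma(f)=0$ if there is no such pair. Thus $\mu$ remains linearly separable under $f$ exactly when $\gamma(f)>0$. We assume throughout that $\gamma:=\gamma(\mathrm{id})>0$.

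**Definition 1 (Distortion).** Fix $p\in[2,\infty]$ and a probability distribution $\nu$ whose support spans $\mathbb R^n$. The distortion of $f$ is
$$D(f)=\big\|\langle f(x),f(x')\rangle-\langle x,x'\rangle\big\|_{L^p(\nu\otimes\nu)}.$$

We call $p=\infty$, $\nu=\mu_{\mathsf x}$ the *uniform case*. Here $D(f)$ is the supremum of the error over $\mathcal X\times\mathcal X$, which is the notion used in [13]. The spanning assumption costs nothing, since we can restrict to the span of $\mathcal X$. In the uniform case $\mathcal X$ may be unbounded. In all other cases we assume $\|x\|\in L^p(\nu)$.

**Definition 2 (Distortion limit and worst margin).** With $Q$ ranging over matrices with $n$ columns and any number of rows, let
$$\eta^*=\inf\{D(Q):\gamma(Q)=0\},\qquad \Gamma(\eta)=\inf\{\gamma(Q):D(Q)\le\eta\}.$$

The main theorem of [13] says that $\eta^*\ge\gamma^2$ in the uniform case. To describe $\eta^*$ and $\Gamma$, put
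$$K=\mathrm{cl}\Big(\tfrac12\big(\mathrm{co}\,\mathcal X^+-\mathrm{co}\,\mathcal X^-\big)\Big),$$
$$h(v)=\|\langle v,x\rangle\|_{L^p(\nu)},\qquad U=\{v:h(v)\le1\},\qquad N(z)=\sup_{u\in U}\langle u,z\rangle .$$
In the uniform case, $h(z)$ is the largest correlation of $z$ with a data point, and $N(z)$ is the least $\ell_1$ weight needed to write $z$ as a combination of data points. For $p=2$, we have $h(z)^2=z^\top\Sigma z$ and $N(z)^2=z^\top\Sigma^{-1}z$, where $\Sigma$ is the second moment matrix of $\nu$. Define
$$\kappa=\inf_{z\in K}\frac{h(z)}{N(z)},\qquad \Phi(t)=\inf_{z\in K}\operatorname{dist}\big(z,\;tN(z)U\big),$$
where the ratio is $\infty$ if $N(z)=0$.

**Theorem 1.** *For every linearly separable distribution,*
$$\kappa\le\eta^*\le2\kappa .$$
*Moreover, for every $\eta\ge0$,*
$$\frac{\Phi(\eta)}{\sqrt2}\le\Gamma(\eta)\le\Phi(\eta/2),$$
*and $\Phi(\eta)>0$ whenever $\eta<\kappa$.*

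So every matrix with distortion below $\kappa$ preserves separability, and at every level above $2\kappa$ some matrix destroys it. To compare this with earlier criteria, let
$$\lambda=\inf_{z\in K}h(z).$$
In the uniform case with finite support, $\lambda$ is the value of a linear program. By duality it is the $\ell_1$ margin of [2], with a bias term allowed.

**Proposition 1 (Comparison and sharpness).** *In the uniform case, the following hold.*

1. *We have $\gamma^2\le\lambda\le\kappa$. If $\mathsf y=\langle w,\mathsf x\rangle$ almost surely for some $w$ of norm $1/\gamma$, then $\eta^*=\kappa=\gamma^2$. For every other distribution, $\lambda>\gamma^2$.*
2. *For all $n\ge3$ and $\gamma\in(0,1]$, there is a distribution on fewer than $4n$ points spanning $\mathbb R^n$, with norms in $[1,\sqrt2]$, that has margin $\gamma$, $\lambda=\gamma$ and $\kappa\ge1/2$.*
3. *There are distributions in the plane for which $\eta^*/\kappa$ is arbitrarily close to $2$.*
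4. *For finite rational supports, approximating $\eta^*$ within any constant factor is NP-hard.*

By part 1, Theorem 1 strictly improves the bound of [13] unless the optimal hyperplane passes through the origin and every data point lies exactly on its margin. In part 2 with $\gamma\le1/n$, the conditions $D(Q)<\gamma^2$ and $D(Q)<\lambda$ both force $Q$ to be injective. The condition $D(Q)<\kappa$ is met with $O(\log n)$ rows, by the Johnson–Lindenstrauss lemma. Part 4 shows that, unless P = NP, no polynomial-time computable quantity can replace $\kappa$ in Theorem 1.

The gap between $\lambda$ and $\kappa$ is due to linearity. Define $\eta^*_{\rm nl}$ and $\Gamma_{\rm nl}$ as in Definition 2, with all continuous maps on $\mathcal X$ in place of matrices.

**Theorem 2.** *In the uniform case, let $\Psi(t)=\operatorname{dist}(K,tU)$. Then*
$$\lambda\le\eta^*_{\rm nl}\le2\lambda\qquad\text{and}\qquad \frac{\Psi(\eta)}{\sqrt2}\le\Gamma_{\rm nl}(\eta)\le\Psi(\eta/2)\quad\text{for all }\eta\ge0 .$$

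Next we give up all control on a fraction of the pairs. On the remaining pairs, we restrict only errors that make equal labels less similar or opposite labels more similar. Let $(\mathsf x',\mathsf y')$ be an independent copy of $(\mathsf x,\mathsf y)$.

**Theorem 3.** *Let $0<\gamma_0\le R$, $0\le\eta<\gamma_0^2$ and $\varepsilon\in[0,1]$, and put*
$$d=\left\lfloor\frac{R^2-\eta}{\gamma_0^2-\eta}\right\rfloor .$$
*Suppose that $\mu$ has margin at least $\gamma_0$ and that $\|\mathsf x\|\le R$ almost surely. Let $f:\mathcal X\to\mathbb R^m$ be any Borel map with*
$$\mathbb P\Big[\mathsf y\mathsf y'\big(\langle\mathsf x,\mathsf x'\rangle-\langle f(\mathsf x),f(\mathsf x')\rangle\big)>\eta\Big]\le\varepsilon. \tag{1}$$
*Then there is a pair $(w,b)$ such that*
$$\mathbb P\big[\mathsf y(\langle w,f(\mathsf x)\rangle+b)\ge1\big]\ge1-2\sqrt{d\varepsilon}.$$

*Conversely, if $d\ge2$, there are such a distribution and a linear map $f$ for which every classifier based on $f(\mathsf x)$ has error at least*
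$$\tfrac12\min\big\{1,\sqrt{(d-1)\varepsilon}\big\}.$$
*This example satisfies (1) even with the absolute value of the inner-product error.*

For bounded data, the case $\varepsilon=0$ already contains the theorem of [13].

The proof of Theorem 1 reduces to asking how far a matrix of given distortion can shrink a single vector. The next proposition answers this.

**Proposition 2 (Shrinking one vector).** *For every $z\in\mathbb R^n$ and $\eta\ge0$,*
$$\frac1{\sqrt2}\operatorname{dist}\big(z,\eta N(z)U\big)\le\inf_{D(Q)\le\eta}\|Qz\|\le\operatorname{dist}\Big(z,\frac\eta2N(z)U\Big).$$

For the lower bound, we test $Qz$ against the image of the part of $z$ that sticks out of $\eta N(z)U$. For the upper bound, we combine an oblique projection with an orthogonal one, with weights chosen so that their errors partly cancel. Oblique corrections of this kind are familiar from quasi-Newton updates [9].

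## 3 Bounds on the restricted isometry constant and the compression length

Let $2s\le n$. The restricted isometry constant $\delta_{2s}(Q)$ is the supremum of $|\|Qx\|^2-1|$ over $2s$-sparse unit vectors $x$. Theorem 1 determines how small this constant must be for a given distribution.

Take $p=\infty$, and let the support of $\nu$ be the set of $s$-sparse vectors in the unit ball. Then $h(z)$ is the Euclidean norm of the $s$ largest entries of $z$ in absolute value, and $N$ is the dual norm. Write $\kappa_s$ for the resulting value of $\kappa$. Both $h$ and $N$ are norms and $h\le\|\cdot\|\le N$, so $0<\kappa_s\le1$.

**Theorem 4.** *A linearly separable distribution remains separable under every $Q$ with $\delta_{2s}(Q)<\kappa_s$. It loses separability under some $Q$ that has $O(\kappa_s^{-2}s\ln(en/s))$ rows and $\delta_{2s}(Q)\le5\kappa_s$.*

*Proof.* We have $D(Q)\le\delta_{2s}(Q)\le2D(Q)$. For the first inequality, restrict $Q^\top Q-I$ to the union of two supports of size $s$. For the second, split a $2s$-sparse unit vector into disjointly supported $s$-sparse parts $x_1,x_2$, and use $(\|x_1\|+\|x_2\|)^2\le2$.

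Theorem 1 now gives the first claim. It also gives $Q_0$ with $\gamma(Q_0)=0$ and $\delta_{2s}(Q_0)\le\frac92\kappa_s$.

For any $L$ subspaces of dimension at most $k$ and any $\xi\in(0,1)$, some matrix $G$ with $O(\xi^{-2}(k+\ln L))$ rows preserves squared norms on all of them within a factor $1\pm\xi$ [10, Chapter 9]. Apply this with $\xi=\kappa_s/11$ to the images under $Q_0$ of the coordinate subspaces of dimension $2s$. Then $\gamma(GQ_0)=0$ and
$$\delta_{2s}(GQ_0)\le\tfrac92\kappa_s+\big(1+\tfrac92\kappa_s\big)\xi\le5\kappa_s.\qquad\blacksquare$$

Suppose the data are $s$-sparse with norm at most $R$. Then $N\le R$ on $K$, and $\|z\|^2\le h(z)N(z)$ gives $\kappa_s\ge\gamma^2/R^2$. This is the level required in [13]. If some $s$-sparse normal vector achieves margin $\gamma_0$, then $h\ge\gamma_0$ on $K$, so $\kappa_s\ge\gamma_0/R$.

Theorem 4 applies to all restricted isometries, including structured and deterministic ones. For Gaussian matrices, the number of rows is better analysed directly through the cone generated by $K$, as in [4].

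## 4 Generalization bound for compressed learning with hard-SVM

Hanneke and Kontorovich [12] proved the following for an i.i.d. sample $\mathcal S$. With probability at least $1-\delta$, if $\mathcal S$ has largest norm $r_{\mathcal S}$ and is separable through the origin with optimal margin $\gamma_{\mathcal S}>0$, then homogeneous hard-SVM has error at most
$$\frac{648}{|\mathcal S|}\left(\frac{r_{\mathcal S}^2}{\gamma_{\mathcal S}^2}+\ln\frac1\delta\right).$$
Together with Theorem 1, this gives a guarantee on the whole range $\eta<\kappa$.

**Theorem 5.** *In the uniform case, suppose that $\|\mathsf x\|\le R$ almost surely and $D(Q)\le\eta<\kappa$. Let $\bar R=\sqrt{R^2+\eta}$. With probability at least $1-\delta$, homogeneous hard-SVM trained on the features $(Qx,\bar R)$ has error at most*
$$\frac{648}{|\mathcal S|}\left(\frac{8\bar R^2}{\Phi(\eta)^2}+\ln\frac1\delta\right).$$

*Proof.* We have $\|Qx\|\le\bar R$ on $\mathcal X$, so $r_{\mathcal S}^2\le2\bar R^2$. By Theorem 1, some hyperplane $(w,b)$ with $\|w\|=1$ separates the compressed classes with margin at least $\Phi(\eta)/\sqrt2$. Both classes are nonempty, so $|b|\le\bar R$. Hence $(w,b/\bar R)$ has norm at most $\sqrt2$, and $\gamma_{\mathcal S}\ge\Phi(\eta)/2$. $\blacksquare$

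## 5 Proofs

### 5.1 Proof of Proposition 2

We use three lemmas. In the uniform case, part (b) of the first says that every vector $w$ is $N(w)$-compatible in the sense of [13].

**Lemma 1.**

*(a) The set $U$ is compact, convex and symmetric. If $h(v)<\infty$, then $|\langle v,z\rangle|\le h(v)N(z)$ for all $z$.*

*(b) If $D(Q)\le\eta<\infty$, then $|\langle Qw,Qz\rangle-\langle w,z\rangle|\le\eta N(w)N(z)$ for all $w,z$.*

*(c) In the uniform case, $N\le1$ on $K$.*

*Proof.* (a) The function $h$ is convex and absolutely homogeneous, and it is lower semicontinuous by Fatou's lemma. It vanishes only at $0$, because the support of $\nu$ spans $\mathbb R^n$. Thus $U$ is closed, convex and symmetric and contains no line, so it is compact. The inequality follows by homogeneity.

(b) Put $M=I-Q^\top Q$. By Fubini's theorem, $D(Q)$ is the $L^p(\nu)$ norm of $x\mapsto h(Mx)$. For $\nu$-almost every $x$, part (a) gives
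$$|\langle Mz,x\rangle|=|\langle Mx,z\rangle|\le h(Mx)N(z).$$
Taking $L^p$ norms yields $h(Mz)\le\eta N(z)$. Now apply (a) to $\langle Mz,w\rangle$.

(c) The seminorm $N$ is at most $1$ on $\mathcal X\cup-\mathcal X$, and hence on its closed convex hull. That hull contains $K$. $\blacksquare$

**Lemma 2 (The residual).** *Let $r\ge N(z)$ and $\eta\ge0$. Let $v$ be the point of $\eta rU$ nearest to $z$, and let $w=z-v$. Then*
$$\langle w,z\rangle=\|w\|^2+\eta rN(w)\qquad\text{and}\qquad\eta N(w)^2\le\|w\|^2 .$$

*Proof.* The nearest point $v$ maximizes $\langle w,\cdot\rangle$ over $\eta rU$. Hence $\langle w,v\rangle=\eta rN(w)\ge0$, which gives the identity.

The inequality is trivial if $\eta=0$. If $r=0$, then $w=z$ and $N(w)=0$. Otherwise,
$$\|v\|^2\le\langle v,z\rangle\le\eta rN(z)\le\eta r^2 .$$
Therefore $\eta^2r^2N(w)^2=\langle w,v\rangle^2\le\eta r^2\|w\|^2$. $\blacksquare$

**Lemma 3 (Mixing two projections).** *Let $v\ne0$ and $h(v)\le t<\infty$. Put $\theta=\|v\|^2/t$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Define a linear map $F:\mathbb R^n\times\mathbb R\to\mathbb R^{2n}$ by*
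$$F(z,c)=\frac{1}{\sqrt{1+\theta^2}}\,\big(z-cv,\ \theta\,\Pi z\big).$$
*Then $\|F(z,c)\|\le\|z-cv\|$. For every function $\beta$ with $\|\beta\|_{L^p(\nu)}\le1$, the map $f(x)=F(x,\beta(x))$ satisfies $D(f)\le2t$.*

*Proof.* The first claim follows from $\Pi z=\Pi(z-cv)$.

Write $a=\langle v,x\rangle/t$ and $b=\beta(x)$, and define $a',b'$ from $x'$ in the same way. Then
$$\langle x-bv,x'-b'v\rangle=\langle x,x'\rangle-t(ab'+a'b)+t\theta bb',$$
$$\langle\Pi x,\Pi x'\rangle=\langle x,x'\rangle-\frac t\theta aa'.$$
Consequently,
$$\langle x,x'\rangle-\langle f(x),f(x')\rangle=\frac t{1+\theta^2}\begin{pmatrix}a&b\end{pmatrix}\begin{pmatrix}\theta&1\\1&-\theta\end{pmatrix}\begin{pmatrix}a'\\b'\end{pmatrix}.$$
The middle matrix is $\sqrt{1+\theta^2}$ times a reflection. The right side is therefore at most $t\sqrt{a^2+b^2}\sqrt{a'^2+b'^2}$ in absolute value. Both $a$ and $b$ have $L^p(\nu)$ norm at most $1$. Since $p\ge2$, the triangle inequality gives
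$$D(f)\le t\,\|a^2+b^2\|_{L^{p/2}(\nu)}\le2t.\qquad\blacksquare$$

*Lower bound in Proposition 2.* Let $D(Q)\le\eta$, and take $w$ from Lemma 2 with $r=N(z)$. Lemmas 1(b) and 2 give
$$\langle Qw,Qz\rangle\ge\langle w,z\rangle-\eta N(w)N(z)=\|w\|^2,$$
$$\|Qw\|^2\le\|w\|^2+\eta N(w)^2\le2\|w\|^2 .$$
By the Cauchy–Schwarz inequality, $\|Qz\|\ge\|w\|/\sqrt2$. By construction, $\|w\|=\operatorname{dist}(z,\eta N(z)U)$.

*Upper bound.* Put $t=\eta/2$. Choose $v\in tU$ to minimize $\|z-N(z)v\|$, and choose $u\in U$ with $\langle u,z\rangle=N(z)$. If $v=0$, take $Q=I$. Otherwise apply Lemma 3 with $\beta(x)=\langle u,x\rangle$. The resulting map $Q$ is linear, and
$$D(Q)\le\eta,\qquad\|Qz\|\le\|z-N(z)v\|.\qquad\blacksquare$$

### 5.2 Proof of Theorem 1

For a finitely supported function $\alpha:\mathcal X\to\mathbb R$, write
$$z_\alpha=\sum_x\alpha(x)x,\qquad f[\alpha]=\sum_x\alpha(x)f(x).$$
Call $\alpha$ *balanced* if it is nonnegative with sum $\frac12$ on $\mathcal X^+$, and nonpositive with sum $-\frac12$ on $\mathcal X^-$. Then $K$ is the closure of the set of $z_\alpha$ with $\alpha$ balanced. The next lemma is the convex hull description of hard-SVM [6], in a form that needs no compactness.

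**Lemma 4.** *For continuous $f$, we have $\gamma(f)=\inf\{\|f[\alpha]\|:\alpha\text{ balanced}\}$. In particular, $\gamma(Q)=\inf_{z\in K}\|Qz\|$.*

*Proof.* Let $\rho$ denote the infimum. If $(w,b)$ satisfies the separation inequality almost surely, then by continuity it does so on both supports. Hence $\langle w,f[\alpha]\rangle\ge1$ for balanced $\alpha$, and $\rho\ge1/\|w\|$.

Conversely, suppose $\rho>0$. Let $c$ be the point of least norm in the closure of the convex set $\{f[\alpha]:\alpha\text{ balanced}\}$. Then $w=c/\rho^2$ has norm $1/\rho$, and $\langle w,f[\alpha]\rangle\ge1$ for balanced $\alpha$. Thus
$$\inf_{x\in\mathcal X^+}\langle w,f(x)\rangle-\sup_{x\in\mathcal X^-}\langle w,f(x)\rangle\ge2,$$
and a suitable $b$ exists. $\blacksquare$

By Lemma 4,
$$\Gamma(\eta)=\inf_{z\in K}\ \inf_{D(Q)\le\eta}\|Qz\|.$$
Proposition 2 therefore gives both bounds on $\Gamma$.

If $t>\kappa$, some $z\in K$ lies in $tN(z)U$. The construction in Section 5.1 then gives $Q$ with $D(Q)\le2t$ and $Qz=0$. Hence $\eta^*\le2\kappa$.

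It remains to show that $\Phi(t)=0$ implies $\kappa\le t$. This proves the positivity claim, and with it $\eta^*\ge\kappa$. Choose $z_j\in K$ and $v_j\in tN(z_j)U$ with $z_j-v_j\to0$. Note that $\|z_j\|\ge\gamma$.

In the uniform case, the $v_j$ lie in the compact set $tU$, by Lemma 1(c). Along a subsequence, $z_j\to z\in K$ with $z\in tN(z)U$. Since $z\ne0$, we have $N(z)>0$ and $h(z)\le tN(z)$.

In the other cases, $h$ and $N$ are norms. Then $h(z_j)\le tN(z_j)+o(1)$, and $N(z_j)$ is bounded away from zero. Either way, $\kappa\le t$. $\blacksquare$

### 5.3 Proof of Theorem 2

Let $D(f)\le\eta$, let $\alpha$ be balanced, and put $z=z_\alpha$. Take $w$ from Lemma 2 with $r=1$, so that $\|w\|\ge\Psi(\eta)$.

The set $U$ is the polar of $\mathrm{co}(\mathcal X\cup-\mathcal X)$, which has $0$ in its interior. By the bipolar theorem, $N$ is the gauge of this convex hull. So for any $\delta>0$ we can write $w=z_\sigma$ with $\sum_x|\sigma(x)|\le N(w)+\delta$. Since $\sum_x|\alpha(x)|=1$, expanding the inner products gives
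$$\langle f[\sigma],f[\alpha]\rangle\ge\langle w,z\rangle-\eta(N(w)+\delta)=\|w\|^2-\eta\delta,$$
$$\|f[\sigma]\|^2\le\|w\|^2+\eta(N(w)+\delta)^2 .$$
Apply the Cauchy–Schwarz inequality, let $\delta\to0$, and use Lemma 2. This gives $\|f[\alpha]\|\ge\|w\|/\sqrt2$. By Lemma 4, $\gamma(f)\ge\Psi(\eta)/\sqrt2$.

For the other direction, put $t=\eta/2$ and choose $v\in tU$ nearest to $K$. If $v=0$, take the identity map. Otherwise apply Lemma 3 with $\beta=\pm1$ on $\mathcal X^\pm$. This function is continuous on $\mathcal X$, since the classes are at positive distance. For balanced $\alpha$ we have $\sum_x\alpha(x)\beta(x)=1$, so
$$\|f[\alpha]\|=\|F(z_\alpha,1)\|\le\|z_\alpha-v\|.$$
Thus $D(f)\le\eta$ and $\gamma(f)\le\Psi(\eta/2)$.

Finally, $K$ is closed and $U$ is compact. Hence $\Psi(t)>0$ for $t<\lambda$, and $\Psi(t)=0$ for $t>\lambda$. The bounds on $\eta^*_{\rm nl}$ follow. $\blacksquare$

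### 5.4 Proof of Theorem 3

We build the classifier from at most $2d$ landmark points, each of which belongs to few exceptional pairs. The landmarks are chosen by a variant of the perceptron argument [14].

On $\mathcal X$ the label is a function $y(x)$. Call a pair $(x,x')$ *exceptional* if it satisfies the inequality inside (1). Let $g(x)$ be the probability that $(x,\mathsf x')$ is exceptional, so that $\mathbb E\,g(\mathsf x)\le\varepsilon$.

**Lemma 5.** *For every $\tau\ge0$ there is a pair $(w,b)$ with*
$$\mathbb P\big[\mathsf y(\langle w,f(\mathsf x)\rangle+b)<1\big]\le\mathbb P[g(\mathsf x)>\tau]+2d\tau .$$

*Proof.* Let $A^\pm=\{x\in\mathcal X^\pm:g(x)\le\tau\}$. If either set is empty, a constant classifier suffices. Otherwise choose $\eta'\in(\eta,\gamma_0^2)$ so close to $\eta$ that
$$\frac{R^2-\eta'}{\gamma_0^2-\eta'}<d+1 .$$

Start with $S_0=0$. Given $S_k$, look for $x^\pm\in A^\pm$ such that $z=(x^+-x^-)/2$ satisfies $\langle S_k,z\rangle\le\eta'k$. If such points exist, record them as landmarks and set $S_{k+1}=S_k+z$. If not, stop. The first step always succeeds.

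Each step gives $\|S_{k+1}\|^2\le\|S_k\|^2+2\eta'k+R^2$. Also $S_k/k\in K$ for $k\ge1$. Hence
$$\gamma_0^2k^2\le\|S_k\|^2\le\eta'k(k-1)+R^2k .$$
The process therefore stops at some $k$ with $1\le k\le d$. At that point $\langle S_k,x^+-x^-\rangle>2\eta'k$ for all $x^\pm\in A^\pm$. So there is $b$ such that
$$y(x)(\langle S_k,x\rangle+b)\ge\eta'k\qquad\text{for all }x\in A^+\cup A^- .$$

List the landmarks, with repetitions, as $x_1,\dots,x_{2k}$. Then $S_k=\frac12\sum_iy(x_i)x_i$. Set $w=\frac12\sum_iy(x_i)f(x_i)$. If $x\in A^+\cup A^-$ forms no exceptional pair with a landmark, then
$$y(x)(\langle w,f(x)\rangle+b)\ge y(x)(\langle S_k,x\rangle+b)-\eta k\ge(\eta'-\eta)k .$$
The remaining points have probability at most
$$\mathbb P[g(\mathsf x)>\tau]+\sum_ig(x_i)\le\mathbb P[g(\mathsf x)>\tau]+2d\tau .$$
Dividing $(w,b)$ by $(\eta'-\eta)k$ completes the proof. $\blacksquare$

If $\varepsilon=0$, apply Lemma 5 with $\tau=0$. Otherwise put $q=2\sqrt{d\varepsilon}$. If the bound in Lemma 5 exceeded $q$ for every $\tau$, we would have
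$$\mathbb E\,g(\mathsf x)\ge\int_0^{q/(2d)}\mathbb P[g(\mathsf x)>\tau]\,\mathrm d\tau>\int_0^{q/(2d)}(q-2d\tau)\,\mathrm d\tau=\frac{q^2}{4d}=\varepsilon .$$
This contradiction proves the first part of the theorem.

For the converse, let $\pi=\min\{1,\sqrt{(d-1)\varepsilon}\}$. Let $I=1$ with probability $1-\pi$, and let $I$ be uniform on $\{2,\dots,d\}$ otherwise. Let $\mathsf y$ be an independent uniform sign. With orthonormal $e_0,\dots,e_d$, set
$$\mathsf x=\mathsf y\big(\sqrt\eta\,e_0+\sqrt{R^2-\eta}\,e_I\big),\qquad f(x)=\langle e_1,x\rangle .$$
Then $\|\mathsf x\|=R$. By Lemma 4, the squared margin is at least $\eta+(R^2-\eta)/d\ge\gamma_0^2$.

The inner-product error has absolute value exactly $\eta$ unless $I=I'\ge2$. That event has probability $\pi^2/(d-1)\le\varepsilon$. On the event $I\ge2$, we have $f(\mathsf x)=0$ and the label is uniform. Every classifier therefore has error at least $\pi/2$. $\blacksquare$

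## A Appendix

In the uniform case, all the quantities in Proposition 1 depend only on the two supports. The constructions for parts 2–4 have $\mathcal X^-=-\mathcal X^+$ finite, so that $K=\mathrm{co}\,\mathcal X^+$.

### A.1 Proof of Proposition 1, part 1

For $z\in K$ with $h(z)<\infty$, Lemmas 1 and 4 give
$$\gamma^2\le\|z\|^2\le h(z)N(z)\le h(z)\le\frac{h(z)}{N(z)}. \tag{2}$$
Thus $\gamma^2\le\lambda\le\kappa$.

Suppose that $\mathsf y=\langle w,\mathsf x\rangle$ almost surely and $\|w\|=1/\gamma$. Then $\langle w,\cdot\rangle=1$ on $K$. The point of least norm in $K$ has norm $\gamma$, so it equals $\gamma^2w$. The orthogonal projection onto $w^\perp$ annihilates this point and has distortion $\gamma^2$. Hence $\eta^*=\kappa=\gamma^2$.

Conversely, suppose that $\lambda=\gamma^2$. The sublevel sets of $h$ are compact, so some $z\in K$ has $h(z)=\gamma^2$. By (2), $z$ is the point of least norm in $K$. Therefore $\langle z,x^+-x^-\rangle\ge2\gamma^2$ for all $x^\pm\in\mathcal X^\pm$. Since $|\langle z,x\rangle|\le\gamma^2$ on $\mathcal X$, it follows that $\langle z,x\rangle=\pm\gamma^2$ on $\mathcal X^\pm$. The vector $w=z/\gamma^2$ has the stated properties. $\blacksquare$

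### A.2 Proof of Proposition 1, part 2

Let
$$\mathcal X^+=\{\gamma e_1\pm e_2\}\cup\{e_1\pm e_i:3\le i\le n\}.$$
Write $z=(z_1,z_2,z')$. Every $z\in K$ has $z_1\ge\max\{\gamma,\|z'\|_1\}$, and $\gamma e_1\in K$. So the margin is $\gamma$. Moreover,
$$h(z)=\max\{\gamma|z_1|+|z_2|,\ |z_1|+\|z'\|_\infty\}.$$
Thus $h(z)\ge\max\{z_1,|z_2|\}$ on $K$, and $\lambda=h(\gamma e_1)=\gamma$.

Every $u\in U$ has $|u_2|\le1$ and $|u_1|+\|u'\|_\infty\le1$. Hence $N(z)\le z_1+|z_2|$ on $K$, and $\kappa\ge1/2$. $\blacksquare$

In this example $N(e_i)\le1$ for all $i$. If $D(Q)<1/n$, Lemma 1(b) shows that every entry of $I-Q^\top Q$ has absolute value below $1/n$. So $Q$ is injective, as claimed in Section 2.

### A.3 Proof of Proposition 1, part 3

Let $0<\delta\le1/4$, $g_1=(1,0)$ and $g_2=(\delta,\delta)$. Take
$$\mathcal X^+=\{g_1+g_2,\ g_1-g_2,\ g_2\}.$$
The first coordinate separates the classes. We have $N(ag_1+bg_2)=\max\{|a|,|b|\}$ and $h(g_2)=\delta+2\delta^2$. So $\kappa\le\delta+2\delta^2$.

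Suppose that $\gamma(Q)=0$, and put $\eta=D(Q)$ and $M=I-Q^\top Q$. Since $K$ is compact, $Qz=0$ for some $z=ag_1+bg_2\in K$. Here $a\ge0$, $a+b\ge0$ and $z\neq0$.

Lemma 1(b) gives $|\langle Mg_1,g_1\rangle|\le\eta$. Polarization at the points $g_1\pm g_2$ gives $|\langle Mg_1,g_2\rangle|\le\eta/2$. Since $Mz=z$,
$$a+\delta b=\langle g_1,Mz\rangle\le\eta\,(a+|b|/2).$$
If $b\ge0$, this forces $\eta\ge2\delta$. If $b<0$, then $|b|\le a$, and it forces $\eta\ge\frac23(1-\delta)\ge2\delta$. Hence $\eta^*/\kappa\ge2/(1+2\delta)$. $\blacksquare$

### A.4 Proof of Proposition 1, part 4

For a finite set $P\subset\mathbb Q^n$, let $h_0(u)=\max_{a\in P-P}\langle a,u\rangle$. The *width* of $P$ is $\omega=\min_{\|u\|=1}h_0(u)$. Brieden [7] proved that approximating the width within any constant factor is NP-hard when $n$ is part of the input; see also [16].

We may assume $\omega>0$, since this can be tested by linear algebra. Then $1/\omega$ is the largest norm of a vertex of the rational polytope $\{h_0\le1\}$. So $|\log\omega|$ is bounded by a polynomial in the input size. We can therefore compute, in polynomial time, rationals $T\ge\omega$ and $0<\delta\le\omega^2/T$. Let
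$$\mathcal X^+=\{(\delta,a):a\in P-P\}\cup\{(T,0)\}\subset\mathbb R^{1+n}.$$
The first coordinate separates the classes. For $z=(z_0,z')$,
$$h(z)=\max\{T|z_0|,\ \delta|z_0|+h_0(z')\}\ge\frac{\omega\|z\|}{\sqrt2}.$$
It follows that $N(z)\le\sqrt2\|z\|/\omega$, and so $\kappa\ge\omega^2/2$.

Now let $u$ be a unit vector with $h_0(u)=\omega$. The set $\mathrm{co}(P-P)$ contains the ball of radius $\omega$ about the origin, so $z=(\delta,\omega u)\in K$. Since $\delta\le\omega$,
$$h(z)=\max\{T\delta,\ \delta^2+\omega^2\}\le2\omega^2 .$$
Also $(0,u/\omega)\in U$, so $N(z)\ge1$ and $\kappa\le2\omega^2$.

Theorem 1 now gives $\omega^2/2\le\eta^*\le4\omega^2$. A constant-factor approximation of $\eta^*$ would thus give one of $\omega$. $\blacksquare$
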